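\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Prof}{\mathrm{Prof}}
\newcommand{\Ver}{\mathrm{Ver}}
\newcommand{\lt}[1]{\langle #1\rangle}

\title{A Complexity Trichotomy for Regular Notions of Detectability in Discrete Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Detectability of a discrete event system (DES) asks whether observations reveal its current state. Strong detectability is NL-complete, weak detectability is PSpace-complete, and further variants have been analyzed one at a time. We classify all variants specified by a fixed B\"uchi automaton that reads the sizes of the successive current-state estimates, counted up to a fixed threshold. The automaton may count some of its transitions to express the absence of a uniform delay bound. For every such specification, deciding whether a finite DES satisfies it is in NL, NP-complete, or PSpace-complete. Two decidable closure conditions determine the case, and hardness holds with two events. All three cases occur. For instance, if every trajectory has infinitely many estimates with at most $\kappa$ states, then weak detectability is in NL for $\kappa=1$ and NP-complete for every fixed $\kappa\ge2$. For specifications that count finitely many kinds of states separately, as needed for current-state opacity, we prove a decidable dichotomy between NL and NP-hard.
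\end{abstract}

\section{Introduction}

An agent that sees only some events of a discrete event system (DES) knows the set of states consistent with what it has seen. Detectability concerns when this set, the current-state estimate, shrinks to one state. One may require this eventually or periodically, and along all trajectories or along some. These choices give the four notions of Shu, Lin, and Ying~\cite{SLY}.

All four can be checked on the observer, which may be of exponential size. Shu and Lin~\cite{SL} showed that a polynomial-size detector suffices for the two strong notions, and Zhang~\cite{Zhang} proved the two weak notions PSpace-complete. Masopust~\cite{Masopust} widened the gap: the strong notions are NL-complete, while the weak ones stay PSpace-complete for deterministic automata whose only cycles are self-loops. Other variants include $K$-detectability~\cite{HS} and instant and eventual strong detectability~\cite{ZG}. The quantifier over trajectories does not predict the complexity, since Balun and Masopust~\cite{BM} proved strong periodic D-detectability PSpace-complete. Zhao, Yin, and Li~\cite{ZYL} asked how to classify observational properties by the cost of their verification. They expressed a list of known properties in HyperLTL and grouped them by quantifier alternation.

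These results leave open what makes a notion of detectability easy, and whether anything lies between the two known levels. We answer both questions for the \emph{regular} notions. Such a notion is given by a fixed B\"uchi automaton reading the sizes of the current-state estimates up to a fixed threshold, with counted transitions to handle uniform delay bounds. Up to negation, this covers the four original notions and the variants of~\cite{HS,ZG} named above.

We show that every regular notion is in NL, NP-complete, or PSpace-complete, and that the case is computable from the automaton. The case depends on what may happen after a long period of large estimates. If extra states that survive such a period never destroy the property, the problem is in NL. If they can, but estimates that stay large forever never destroy it, the problem is NP-complete. Otherwise it is PSpace-complete. As an application, we obtain classes of DESs, recognizable in NL, on which weak detectability is in NL or NP-complete.

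We then let the automaton count states of finitely many colors separately. This covers current-state opacity and D-detectability with respect to a partition into a fixed number of classes. With one more decidable condition, we show that every such property is in NL or NP-hard.

\section{Preliminaries and Definitions}

A \emph{DES} is a nondeterministic finite automaton $G=(Q,\Sigma,\delta,I)$ with $I\neq\emptyset$ and a set $\Sigma_o\subseteq\Sigma$ of observable events. The projection $P$ erases the other events. Following~\cite{SL,Masopust}, we assume that every state has an outgoing transition and that no cycle is entirely unobservable. For $Y\subseteq Q$ and $u\in\Sigma_o^*$, let $R(Y,u)$ be the set of states reachable from $Y$ by a word with projection $u$.

An \emph{observation} is the projection $a_1a_2\cdots$ of an infinite trajectory. Its \emph{estimates} are the sets $X_t=R(I,a_1\cdots a_t)$ for $t\ge0$. By K\"onig's lemma, the observations are exactly the infinite words for which all these sets are nonempty. For $t\geq 1$, every $q'\in X_t$ has a \emph{predecessor} $q\in X_{t-1}$, that is, a state with $q'\in R(\{q\},a_t)$. The \emph{observer} has the estimates as vertices and an edge from $X$ to each nonempty set $R(X,a)$ with $a\in\Sigma_o$.

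Fix a threshold $\kappa\ge1$ and a finite nonempty set $C$ of \emph{colors}. Every state of a DES has a color, given as part of the input. Let $D$ be the set of nonzero vectors in $\{0,1,\dots,\kappa,\infty\}^C$, ordered componentwise. The \emph{letter} $\lt{Y}\in D$ of a nonempty set $Y$ counts its states of each color, with $\infty$ standing for more than $\kappa$. A letter is \emph{large} if it has a component $\infty$, and \emph{small} otherwise. We use the same terms for sets of states. With one color, $D=\{1,\dots,\kappa,\infty\}$.

The \emph{profile} of an observation is the word $\lt{X_0}\lt{X_1}\cdots\in D^\omega$. We write $\Prof(G)$ for the set of all profiles of $G$.

A \emph{diagram} is a finite rooted directed graph with labeled vertices. Its \emph{behavior} is the set of labels of the infinite paths from the root. Thus $\Prof(G)$ is the behavior of the observer. A word over $D\times D$ is viewed as a pair of words, its first and second \emph{track}.

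We use that NL is closed under complement, and hence under logarithmic-space Turing reductions~\cite{Immerman,Szelepcsenyi}. Hardness for NP and PSpace refers to polynomial-time many-one reductions.

\section{The Regular Detectability Problems}

\begin{defn}[Specification]
A \emph{specification} is a nondeterministic B\"uchi automaton $\A$ over $D$ with a set of \emph{accepting} transitions and a set of \emph{counted} transitions. A run is accepting if it starts in an initial state and takes accepting transitions infinitely often. A set $\Pi\subseteq D^\omega$ \emph{satisfies} $\A$, written $\Pi\models\A$, if for every $m$ some word of $\Pi$ has an accepting run that takes counted transitions at least $m$ times.

The problem $\Ver(\A)$ asks, given a DES $G$, whether $\Prof(G)\models\A$. If there is only one color, $\A$ is a \emph{detectability specification}.
\end{defn}

The specification is fixed and is not part of the input. If all transitions are counted, then $\Pi\models\A$ says that $\Pi$ meets the language of $\A$. In this way, every $\omega$-regular language is a specification. Counting, a device borrowed from cost automata~\cite{Colcombet}, is needed because strong detectability uses one delay bound for all trajectories.

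Take one color and $\kappa=1$. Weak detectability is specified by $D^*1^\omega$. Since the observer is finite, weak periodic detectability is specified by $(D^*1)^\omega$, and the failure of strong periodic detectability by $D^*\infty^\omega$. The failure of strong detectability is specified by the automaton that counts an arbitrary prefix, reads $\infty$, and then accepts everything without counting. In general, a requirement on all trajectories is specified through its failure.

The classification uses two relations between profiles. Both are defined by \emph{monitors}, that is, deterministic automata over $D\times D$ with partial transition functions. A monitor defines the set of infinite words that it can read.

\begin{defn}[Inflation and cut]
Let $N\ge1$. An \emph{$N$-inflation} is a word read by the following monitor with states $0,\dots,N$ and initial state $0$.
\begin{itemize}
\item In a state $c<N$, it reads only pairs $(d,d)$. It moves to $c+1$ if $d$ is large, and to $0$ if $d$ is small.
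\item In state $N$, it reads all pairs $(d,d')$ with $d\le d'$. It moves to $0$ if $d=d'$ and $d$ is small, and otherwise stays in $N$.
\end{itemize}
With one color, an \emph{$N$-cut} is a pair of the form $(w,w)$ or $(u\infty^Nw,\,u\infty^\omega)$, where $u\in D^*$ and $w\in D^\omega$.
\end{defn}

An inflation describes extra states that appear after $N$ large estimates and persist until both tracks show the same small letter. Every $N$-cut is an $N$-inflation, and the $N$-cuts are defined by a monitor with $N+2$ states.

\begin{defn}[Stable and absorbing specifications]
A relation $\rho\subseteq(D\times D)^\omega$ \emph{preserves} $\A$ if the following holds for every behavior contained in $\rho$: if its set of first tracks satisfies $\A$, then so does its set of second tracks.

A specification is \emph{stable} if the $N$-inflations preserve it for some $N$. A detectability specification is \emph{absorbing} if the $N$-cuts preserve it for some $N$.
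\end{defn}

Every stable detectability specification is absorbing. For an $\omega$-regular language $L$ and a relation $\rho$ defined by a monitor, preservation simply means that $w\in L$ and $(w,w')\in\rho$ imply $w'\in L$. Indeed, a violating pair can be chosen ultimately periodic, and then it forms a behavior by itself.

Satisfaction has finite witnesses. A \emph{quadruple} $\tau=(x,y,z,v)$ consists of four nonempty words and denotes the set
\[
[\tau]=xy^+zv^\omega\cup\{xy^\omega\}.
\]
This is the behavior of the \emph{diagram of $\tau$}, which has one vertex for each position of $xyzv$. Only the last vertex of $y$ has two successors. We call it the \emph{fork}.

A diagram \emph{contains} $\tau$ if $xyzv$ can be read from its root with $y$ and $v$ read along closed walks. Its behavior then includes $[\tau]$. The quadruple is \emph{accepted} if $\A$ can read $xyzv$ from an initial state so that $y$ is read along a closed walk with a counted transition and $v$ along a closed walk with an accepting transition. In that case $[\tau]\models\A$. An \emph{unrolling} of $\tau$ is a quadruple $(xy^i,y^p,y^jzv^k,v^r)$ with $i,j,k\ge0$ and $p,r\ge1$. It denotes a subset of $[\tau]$, and it is accepted if $\tau$ is.

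We also use B\"uchi's transition semigroup~\cite{Buchi}. For $u\in D^+$, let $h(u)$ record, for every run of $\A$ on $u$ from any state, its two end states, whether it takes an accepting transition, and whether it takes a counted one. Then $h$ is a morphism onto a finite semigroup $S$ computable from $\A$.

\begin{lem}\label{lem:basic}
\textup{(a)} The behavior of a diagram satisfies $\A$ if and only if the diagram contains an accepted quadruple.

\textup{(b)} Let $\Pi\models\A$ and $\ell\ge1$. Suppose that every word of $\Pi$ has a factorization $u_0u_1\cdots$ with $1\le|u_i|\le\ell$ for which $\Pi'$ contains a word $u_0'u_1'\cdots$ with $h(u_i')=h(u_i)$ for all $i$. Then $\Pi'\models\A$. In particular, whether $[\tau]\models\A$ depends only on the images of the four words of $\tau$.
\end{lem}
\begin{proof}
(a) Consider the product of the diagram and $\A$. On an accepting path with more counted transitions than there are product vertices, two counted transitions end in the same vertex. Later, two accepting transitions also end in a common vertex. This gives the quadruple. The converse was noted above.

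(b) Transfer an accepting run factor by factor. If it takes at least $m\ell$ counted transitions, the new run is accepting and takes at least $m$.
\end{proof}

By (a), applied to the observer on the fly, $\Ver(\A)$ is always in PSpace.

For a quadruple $\tau=(x,y,z,v)$ over $D\times D$, let $\tau_1$ and $\tau_2$ be its tracks. We call $\tau$ a \emph{counterexample} for a monitor if the monitor reads $xyzv$ with $y$ and $v$ along closed walks, $\tau_1$ is accepted, and $[\tau_2]\not\models\A$. Unrollings of counterexamples are counterexamples.

\begin{lem}\label{lem:counter}
The relation defined by a monitor fails to preserve $\A$ if and only if there is a counterexample. This is decidable. For fixed $\A$, a counterexample can be found, if there is one, in time polynomial in the size of the monitor.
\end{lem}
\begin{proof}
If $\tau$ is a counterexample, the behavior $[\tau]$ violates preservation. Conversely, take the product of the monitor with the diagram of a violating behavior, and apply Lemma~\ref{lem:basic}(a) to the first track. The resulting set $[\tau_2]$ lies in a set that does not satisfy $\A$.

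Let the monitor have $r$ states. The words $x\#y\#z\#v$ describing counterexamples are recognized by a nondeterministic automaton with $O(r^2)$ states. It stores the current state of the monitor, the state of the monitor at the last $\#$, and the $h$-images of both tracks of the four words. These images determine whether $\tau_1$ is accepted. By Lemma~\ref{lem:basic}, they also determine, effectively, whether $[\tau_2]\models\A$. It remains to find a shortest accepted word.
\end{proof}

\section{Complexity of Deciding Regular Detectability}

\begin{thm}\label{thm:tri}
Let $\A$ be a fixed detectability specification.
\begin{enumerate}
\item If $\A$ is stable, then $\Ver(\A)$ is in NL.
\item If $\A$ is absorbing but not stable, then $\Ver(\A)$ is NP-complete.
\item If $\A$ is not absorbing, then $\Ver(\A)$ is PSpace-complete.
\end{enumerate}
The lower bounds hold for nondeterministic DESs with two events, both observable. The case that applies is computable from $\A$.
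\end{thm}

We prove the theorem in the next three subsections. Lemmas stated for arbitrary specifications allow any number of colors and are used again in Section~\ref{sec:colors}.

\subsection{Lower Bounds}

All our reductions extend one construction. Take a diagram in which every vertex $b$ has a label $d_b\in D$ and one or two successors. Name the successors $b\cdot0$ and $b\cdot1$, possibly equal. The \emph{frame} of the diagram is the following DES with observable events $0$ and $1$. At each vertex $b$, it has a set $B_b$ of at most $(\kappa+1)|C|$ states with $\lt{B_b}=d_b$. The set at the root is initial. Under event $a$, every state at $b$ has transitions to all states of $B_{b\cdot a}$. The last rule also applies to states that we add at $b$ later.

Every word of $\{0,1\}^\omega$ is then an observation and selects a path of the diagram. When this path is at $b$, the estimate contains $B_b$. If $d_b$ is large, we may add \emph{invisible} states at $b$. They have a color whose component in $d_b$ is $\infty$, so they do not affect the profile.

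The first reduction uses one chain of states per clause, as in Eppstein's reduction for reset words~\cite{Eppstein}.

\begin{lem}\label{lem:nphard}
If a specification $\A$ is not stable, then $\Ver(\A)$ is NP-hard.
\end{lem}
\begin{proof}
Let $\varphi$ be a formula in conjunctive normal form with $N-1$ variables. By Lemma~\ref{lem:counter}, we can compute a counterexample $\tau$ for the $N$-inflations in polynomial time. Let $(d_b,d_b')$ be the label of a vertex $b$ in its diagram. The state $c_b$ of the monitor just before $b$ is the same on all paths. Index the variables by $N-1$ numbers from $\{0,\dots,N-1\}$, avoiding the value $c_b$ of the fork.

Take the frame for the labels $d_b$ and add two kinds of states.
\begin{itemize}
\item If $c_b<N$ and $d_b$ is large, add an invisible \emph{checker} $(b,j)$ for each clause $j$.
\item If $c_b=N$, and $d_b$ is large or $d_b\ne d_b'$, add a nonempty set $F_b$ of \emph{error states} with $\lt{B_b\cup F_b}=d_b'$. When $d_b=d_b'$, one invisible state will do.
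\end{itemize}
At all other vertices put $F_b=\emptyset$, and note that $d_b=d_b'$ there.

If $c_b=0$, the checkers at $b$ are entered whenever $B_b$ is, and they are initial if $b$ is the root. Let $b'=b\cdot a$. Under $a$, each error state at $b$ moves to all of $F_{b'}$. The checker $(b,j)$ moves to all of $F_{b'}$ and to $(b',j)$, if this state exists, unless giving variable $c_b$ the value $a$ satisfies clause $j$. An unused index satisfies no clause. Let $G$ be the resulting DES.

Suppose that $\varphi$ is satisfiable. Any path of the diagram can be followed by an observation that supplies the value of variable $c_b$ in a fixed satisfying assignment whenever that variable exists. No checker then passes through all of $0,\dots,N-1$ into an error state. Hence $[\tau_1]\subseteq\Prof(G)$, and $\Prof(G)\models\A$.

Suppose that $\varphi$ is unsatisfiable. Whenever the monitor rises from $0$ to $N$, the events read encode an assignment, and the checker of a falsified clause survives. While the monitor stays in $N$, error states pass from one vertex to the next. Thus the estimate at $b$ always contains $F_b$, and its letter is $d_b'$. Hence $\Prof(G)=[\tau_2]$, which does not satisfy $\A$.
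\end{proof}

The second reduction places the automata intersection construction of~\cite{Zhang,Masopust} inside a counterexample.

\begin{lem}\label{lem:pspace}
Let $\A$ be a detectability specification with $N_0-1$ states. If the $N_0$-cuts do not preserve $\A$, then $\A$ is not absorbing and $\Ver(\A)$ is PSpace-hard.
\end{lem}
\begin{proof}
Take a counterexample $(x,y,z,v)$. Its tracks differ somewhere. If they differ in $xy$, unroll it to $\tau=(xy,y,z,v)$. Otherwise, unroll it to $\tau=(x,y,y^{N_0}zv,v)$. The first difference is preceded by $N_0$ pairs $(\infty,\infty)$, and they lie together with it in the first or the third word of $\tau$.

The run accepting $\tau_1$ is in the same state before two of these pairs. Let $b$ be the first of the two vertices, and let $p$ be their distance. Inserting any power of $(\infty,\infty)^p$ before $b$ keeps $\tau_1$ accepted. It does not change $[\tau_2]$, because the second track is $\infty^\omega$ from $b$ on. A long insertion turns all words of $[\tau]$ into $N$-cuts for any given $N$. Therefore $\A$ is not absorbing.

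Let $A_1,\dots,A_r$ be total deterministic automata over $\{0,1\}$ with disjoint state sets. Deciding whether they accept a common word is PSpace-complete~\cite{Kozen}. To the diagram of $\tau_1$, attach a cycle of length $2p$ through $b$ whose new vertices are labeled $\infty$. At $b$, event $0$ starts a round of this cycle, and event $1$ continues in the old diagram. Take the frame of this diagram.

Add a state $(b',q)$ for each vertex $b'$ of the cycle and each state $q$ of each $A_i$. When $b$ is first reached, the states $(b,q)$ with $q$ initial are entered. They follow the cycle, applying the second event of each round to $q$ and leaving $q$ unchanged under the other events. If $q$ is not accepting, event $1$ takes $(b,q)$ to $\kappa+1$ new sink states, each with self-loops under both events. Let $G$ be the resulting DES.

If there is a common word, we can spell it on the cycle and leave without entering a sink. Then $\Prof(G)$ includes the set denoted by an accepted quadruple. If there is none, every observation that reaches $b$ either stays on the cycle or enters the sinks. Its profile is $\infty^\omega$ from $b$ on, and so belongs to $[\tau_2]$. A path that avoids $b$ exists only if $b$ lies in the third word. It is labeled $xy^\omega$, on which the tracks then agree. Hence $\Prof(G)\subseteq[\tau_2]$, and $\Prof(G)\not\models\A$.
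\end{proof}

\subsection{Upper Bounds}

The detector of Shu and Lin~\cite{SL} replaces a large estimate by a subset of bounded size. We allow such a replacement only after $N$ large sets in a row.

An \emph{$N$-approximation} along $a_1a_2\cdots$ is a sequence of nonempty sets with $Y_0=X_0$ and $Y_t\subseteq R(Y_{t-1},a_t)$, where equality is required unless $t$ is deep. Here $t$ is \emph{deep} if $t\ge N$ and $Y_{t-N},\dots,Y_{t-1}$ are all large. The approximation has \emph{width} $K$ if $|Y_t|\le K$ for all deep $t$. Clearly, $Y_t\subseteq X_t$ for all $t$. Let $\Prof_{N,K}(G)$ be the set of words $\lt{Y_0}\lt{Y_1}\cdots$ obtained from $N$-approximations of width $K$.

\begin{lem}\label{lem:sound}
Fix a specification $\A$ and numbers $N\ge1$ and $K>\kappa|C|$. Then $\Prof_{N,K}(G)$ is the behavior of a diagram of polynomial size, and deciding whether it satisfies $\A$ is in NL. If the $N$-inflations preserve $\A$, then $\Prof_{N,K}(G)\models\A$ implies $\Prof(G)\models\A$.
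\end{lem}
\begin{proof}
If $t$ is not deep, then $Y_t=R(Z,u)$ with $|u|\le N$, where $Z$ is the last small set before $t$, or $I$ if there is none. Small sets and sets at deep positions have at most $K$ states. Hence every $Y_t$ has a description of logarithmic length.

A vertex of the diagram consists of such a description and the number of large sets immediately before it, capped at $N$. Labels and edges can be computed in logarithmic space with queries of the form $q\in R(Z,u)$, which are in NL. The condition of Lemma~\ref{lem:basic}(a) is tested by reachability in the product with $\A$. This gives membership in NL.

The words $(\lt{Y_0},\lt{X_0})(\lt{Y_1},\lt{X_1})\cdots$ form a behavior, obtained by running the diagram and the observer on the same events. To see that they are $N$-inflations, we show by induction that the monitor is in state $N$ before each position $t$ with $Y_t\ne X_t$. This is clear if $t$ is deep. Otherwise $t>0$ and $Y_{t-1}\subsetneq X_{t-1}$, so the monitor was in state $N$ before position $t-1$. A set and a proper subset cannot have the same small letter, so it stayed there. The last claim follows from preservation.
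\end{proof}

\begin{lem}\label{lem:skeleton}
For every $N$, every observation has an $N$-approximation of width $\kappa|C|+1$ in which $Y_t$ is large exactly when $X_t$ is, and $Y_t=X_t$ unless $t$ is deep and $X_t$ is large.
\end{lem}
\begin{proof}
Fix a horizon $T$ and choose sets $Z_t\subseteq X_t$ for $t=T,\dots,0$. Start $Z_t$ with one predecessor of each state of $Z_{t+1}$, or with no state if $t=T$. Add states of $X_t$ one at a time until the set is large or equals $X_t$. A small set has at most $\kappa|C|$ states, so $|Z_t|\le\kappa|C|+1$. By K\"onig's lemma, there is an infinite sequence of such sets with $Z_t\subseteq R(Z_{t-1},a_t)$.

Put $Y_t=Z_t$ if $t$ is deep in the sequence $X_0,X_1,\dots$, and $Y_t=X_t$ otherwise. The two sequences have the same deep positions. If $t>0$ is not deep, then $t-1$ is not deep or $X_{t-1}$ is small. In both cases $Y_{t-1}=X_{t-1}$, which gives the required equality $Y_t=R(Y_{t-1},a_t)$.
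\end{proof}

With one color there is only one large letter, so Lemma~\ref{lem:skeleton} gives $\Prof(G)\subseteq\Prof_{N,\kappa+1}(G)$. Together with Lemma~\ref{lem:sound}, this proves the first case of Theorem~\ref{thm:tri}.

\begin{lem}\label{lem:np}
If a detectability specification $\A$ is absorbing, then $\Ver(\A)$ is in NP.
\end{lem}
\begin{proof}
Let the $N$-cuts preserve $\A$, let $G$ have $n$ states, and put $M=N+n^{\kappa+1}$. Call a set $X$ \emph{lasting} if some infinite word keeps $R(X,u)$ large for all its prefixes $u$.

Consider the graph of all $(\kappa+1)$-element sets of states, with an edge from $Z$ to $Z'$ if $Z'\subseteq R(Z,a)$ for some $a\in\Sigma_o$. If a subset of an estimate $X$ starts an infinite path in this graph, then $X$ is lasting. If $X$ starts a path of $M$ large estimates in the observer, the backward choice in Lemma~\ref{lem:skeleton} gives a path of $M$ vertices in this graph from a subset of $X$. This path repeats a vertex. Thus such an $X$ is lasting, and lasting estimates can be recognized in polynomial time.

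The algorithm guesses a family of polynomially many sets and builds the part of the observer reachable from $X_0$ within this family. It adds a vertex labeled $\infty$ with a self-loop, and an edge to this vertex from every lasting estimate. It accepts if the behavior of this diagram satisfies $\A$. The behavior is a subset of $\Prof(G)$, so the algorithm is sound.

For completeness, let the family contain $X_0$, all small estimates, and all their successors. Consider also every estimate $X$ that is small or equals $X_0$, every small estimate $X'$, and every $\ell\le M$. If there is a path of length $\ell$ from $X$ to $X'$ whose inner estimates are all large, include the estimates of one such path. The family has polynomial size.

For $w\in\Prof(G)$, let $\bar w$ be obtained by replacing everything after the first factor $\infty^M$ by $\infty^\omega$, with $\bar w=w$ if there is no such factor. The first long block starts at a lasting member of the family, and all earlier blocks are represented by included paths. Hence the behavior of the guessed diagram contains every $\bar w$. The pairs $(w,\bar w)$ are $N$-cuts, and they form the behavior of the observer equipped with a counter. So $\Prof(G)\models\A$ implies that the algorithm accepts.
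\end{proof}

\subsection{Deciding the Case}

By Lemma~\ref{lem:pspace}, a detectability specification is absorbing if and only if the $N_0$-cuts preserve it. Stability also reduces to a single test.

\begin{lem}\label{lem:decide}
A specification $\A$ is stable if and only if the $N_1$-inflations preserve it, where $N_1=4|S|^2+4$.
\end{lem}
\begin{proof}
Let $\tau$ be a counterexample for the $N_1$-inflations, and let $N\ge1$. We show that the $N$-inflations do not preserve $\A$. Call a vertex \emph{early} if the monitor is below $N_1$ before it and its label is a pair of large letters. These letters are then equal.

In each of the four words of $\tau$, consider every maximal block of more than $|S|^2$ consecutive early vertices. Two prefixes of the word that end in this block have the same pair of $h$-images. Insert $N$ more copies of the factor between their ends. The images of the four words do not change. Thus the first track is still accepted, and the set denoted by the second still does not satisfy $\A$.

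Whenever the old monitor rises from $0$ to $N_1$, it reads $N_1$ distinct early vertices. They form at most four maximal blocks, so one of these blocks has been extended by at least $N$ large pairs. After the extended stretch, the monitor for $N$-inflations is in state $N$. It stays there as long as the old monitor stays in $N_1$. The tracks differ only at such positions, so all words of the new behavior are $N$-inflations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
The first case follows from Lemmas~\ref{lem:sound} and~\ref{lem:skeleton}, and the second from Lemmas~\ref{lem:nphard} and~\ref{lem:np}. The third follows from Lemma~\ref{lem:pspace} and membership in PSpace. Both reductions use only the observable events $0$ and $1$. Lemmas~\ref{lem:counter}, \ref{lem:pspace}, and~\ref{lem:decide} give decidability.
\end{proof}

\subsection{Consequences}

The two weak notions are not absorbing, as the cut $(\infty^N1^\omega,\infty^\omega)$ shows. The failures of the two strong notions survive any increase of letters, and so they are stable. This recovers the known separation between PSpace-completeness and NL.

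Masopust~\cite{Masopust} asked for simpler DESs on which weak detectability is tractable, and showed that excluding non-trivial cycles does not help. Requiring the estimates to become small repeatedly does lower the complexity.

\begin{cor}
Fix $\kappa$, and consider the DESs in which every observation has infinitely many estimates with at most $\kappa$ states. This class is recognizable in NL. On this class, weak detectability is in NL if $\kappa=1$ and is NP-complete if $\kappa\ge2$.
\end{cor}
\begin{proof}
The complement of the class is specified by the stable language $D^*\infty^\omega$. On the class, weak detectability is specified by $L=D^*1^\omega\cup D^*\infty^\omega$, which is absorbing.

Let $\kappa=1$, and let $(w,w')$ be a $1$-inflation with $w\in L$. If $w'$ does not end in $\infty^\omega$, then $w$ ends in $1^\omega$, and the pair $(1,1)$ occurs after the last $\infty$ of $w$. From there on the monitor stays in $0$, so $w'$ ends in $1^\omega$. Hence $L$ is stable.

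For $\kappa\ge2$, apply the reduction of Lemma~\ref{lem:nphard} with $x=(\infty,\infty)^N$ and $y=z=v=(1,2)$. Each profile of the resulting DES is $\infty^N1^\omega$ or $\infty^N2^\omega$, so the DES belongs to the class. The first profile occurs exactly if the formula is satisfiable.
\end{proof}

The middle case also arises without any restriction on the DES. It suffices to strengthen strong periodic detectability by asking each detection to last for two instants.

\begin{cor}
It is coNP-complete to decide whether every observation of a DES has infinitely many singleton estimates, each of them adjacent to another singleton estimate.
\end{cor}
\begin{proof}
Let $\kappa=1$. The property fails if some profile ends in $\infty^\omega$ or has an isolated letter $1$. This language is absorbing. It is not stable, as the $N$-inflation $(\infty^N1\infty1^\omega,\ \infty^{N+2}1^\omega)$ shows.
\end{proof}

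\section{Complexity of Deciding Properties of Colored Estimates}\label{sec:colors}

With several colors, stability is no longer enough. A subset of bounded size can certify that an estimate is large, but it may lose information about the other colors. We need a condition saying that this loss is harmless.

For $e,f\in D^+$, write $e\preceq f$ if the following holds: whenever $[\tau]\models\A$ and $\tau'$ is obtained by replacing one occurrence of $e$ by $f$ in one of the words of $\tau$, then $[\tau']\models\A$. This is a preorder compatible with concatenation. By Lemma~\ref{lem:basic}, it depends only on $h(e)$ and $h(f)$ and is computable. A word is \emph{large} if all its letters are. We write $f\le e$ if the two words have the same length and the inequality holds at every position.

\begin{defn}[Robust specification]
A specification is \emph{robust} if $e\preceq efe$ for all large words $f\le e$ such that $h(e)$ is idempotent.
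\end{defn}

With one color, such words satisfy $f=e$, so every detectability specification is robust. In general, robustness implies that boundedly many positions of a large word matter.

\begin{lem}\label{lem:pins}
If $\A$ is robust, there is a constant $H$ with the following property. Every large word $e$ has a set of at most $H$ positions, its \emph{pins}, such that $e\preceq f$ for every large $f\le e$ that agrees with $e$ at the pins.
\end{lem}
\begin{proof}
By Simon's theorem~\cite{Simon}, $e$ has a factorization tree whose height is bounded in terms of $|S|$. Its leaves are letters, and every inner node either has two children or has children that all have the same idempotent image. Let the pin of a leaf be its position, and let the pins of an inner node be those of its first and last child. Their number at most doubles with each level.

We argue by induction on the tree. Leaves and binary nodes are immediate. Otherwise write $e=e_1e'e_2$, where $e_1$ and $e_2$ are the first and last child, and write $f=f_1f'f_2$ accordingly. The words $e$, $e_1$, $e'$, and $e_2$ have the same idempotent image. Robustness and induction give
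\[
e\preceq e'\preceq e'f'e'\preceq e_1f'e_2\preceq f_1f'f_2 .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:dich}
Let $\A$ be a fixed specification with any finite number of colors. If $\A$ is stable and robust, then $\Ver(\A)$ is in NL. Otherwise it is NP-hard, even for nondeterministic DESs with two events, both observable. The case that applies is computable from $\A$.
\end{thm}
\begin{proof}
The pairs $(h(e),h(f))$ for large words $f\le e$ form the subsemigroup of $S\times S$ generated by the corresponding pairs of letters. Hence robustness is decidable, and so is stability by Lemmas~\ref{lem:counter} and~\ref{lem:decide}. By Lemma~\ref{lem:nphard}, we may assume that the $N$-inflations preserve $\A$ for some $N$.

\emph{Suppose that $\A$ is robust.} By Lemma~\ref{lem:sound}, it suffices to find a constant $K$ such that $\Prof(G)\models\A$ implies $\Prof_{N,K}(G)\models\A$.

Let the observer contain an accepted quadruple $(x,y,z,v)$, traversed by event words $\alpha,\beta,\gamma,\eta$. After unrolling, we may assume that $R(\{q\},\beta\beta)=R(\{q\},\beta)$ and $R(\{q\},\eta\eta)=R(\{q\},\eta)$ for all states $q$. Fix $j\ge1$ and take the approximation of Lemma~\ref{lem:skeleton} along $\alpha\beta^j\gamma\eta^\omega$. We add states of the true estimates to it in two steps.

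First, choose pins in every maximal large factor of each of $x$, $y$, $z$, and $v$. At each pin, choose a set of at most $(\kappa+1)|C|$ states that has the same letter as the whole estimate. Follow each chosen state backward through predecessors, until reaching a small estimate or the first position of the word. Add the states encountered, making the same choices in all copies of the word. Small estimates are already included in full, and at most $H(\kappa+1)|C|$ states are added at any other position.

Second, we supply predecessors for the states added at the first positions of the words. Let $q$ be such a state of $v$, and let $X$ be the estimate there. Since $X=R(X,\eta)$, we can walk backward from $q$ within $X$ by $\eta$-steps until some state $q'$ is reached twice. By the choice of $\eta$, both $q$ and $q'$ belong to $R(\{q'\},\eta)$. In every copy of $v$, add a run from $q'$ to $q'$ and a run from $q'$ to $q$, with one state per position. Then follow $q$ and $q'$ backward through $z$. The states now needed at the first position of $y$ or $z$ lie in one estimate, which $\beta$ maps to itself. Treat them in the same way in the copies of $y$, and follow the resulting states backward through $x$.

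We obtain an $N$-approximation whose width $K$ depends on neither $G$ nor $j$. Its word of letters arises from $xy^jzv^\omega$ by replacing each maximal large factor $e$ of each copy of $x$, $y$, $z$, or $v$ by a large word $f\le e$ that agrees with $e$ at the pins. By Lemma~\ref{lem:pins}, $e\preceq f$.

Let $j$ exceed the number of vertices of the diagram from Lemma~\ref{lem:sound}. The path of our approximation repeats a vertex at the beginnings of two copies of $y$, and later at the beginnings of two copies of $v$. So this diagram contains a quadruple $\tau'$ obtained from an unrolling of $(x,y,z,v)$ by finitely many replacements of $e$ by $f$ with $e\preceq f$. Hence $[\tau']\models\A$, and $\Prof_{N,K}(G)\models\A$.

\emph{Suppose that $\A$ is not robust.} Fix large words $f\le e$ with $h(e)$ idempotent, and quadruples with $[\tau]\models\A$ and $[\tau']\not\models\A$, where $\tau'$ has $efe$ in place of one occurrence of $e$ in $\tau$. Let $\varphi$ be a formula in conjunctive normal form with $\nu\ge N$ variables and $\mu$ clauses. Replace that occurrence by $e^\nu f^\mu e$, and take the frame of the resulting diagram.

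At each vertex $b$ of $e^\nu f^\mu$, add invisible states $(b,i,s)$ for all clauses $i$ and $s\in\{0,1\}$. At the first of these vertices, the states with $s=0$ are entered together with the frame. The next $\nu$ events encode an assignment, and none of them is read at the fork. The states follow the path, and $s$ changes to $1$ once clause $i$ is satisfied. At each vertex $b$ of the $i$th copy of $f$, add states that raise its letter to the corresponding letter of $e$. They are entered by exactly the transitions that enter $(b,i,1)$. Let $G$ be the resulting DES. Each pass through the inserted word produces the factor $e^\nu g_1\cdots g_\mu e$, where $g_i=e$ if the assignment of this pass satisfies clause $i$, and $g_i=f$ otherwise.

If $\varphi$ is satisfiable, all passes can produce $e^{\nu+\mu+1}$. This word has the same image as $e$, so $\Prof(G)\models\A$.

If $\varphi$ is unsatisfiable, every pass falsifies a clause. Pair each profile with the word that keeps, in every pass, the factor $f$ of the first falsified clause and has $e$ for all other clauses. The second track is determined by the current estimate, so these pairs form a behavior. They are $N$-inflations because $\nu\ge N$. On the second track, every pass has the image $h(efe)$. If $\Prof(G)\models\A$, then stability and Lemma~\ref{lem:basic}(b) give $[\tau']\models\A$, a contradiction.
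\end{proof}

For example, take two colors. Current-state opacity fails if some estimate has only secret states, and this specification is not stable. Strong periodic D-detectability for the partition into the two colors fails if some profile eventually has both colors in every letter. This specification is stable but not robust: for suitable powers $e$ of $(\infty,1)$ and $f$ of $(\infty,0)$, the set $[(f,f,f,e)]$ satisfies it, while $[(f,f,f,efe)]$ does not. This explains why the detector works for strong periodic detectability although the corresponding D-detectability problem is intractable~\cite{SL,BM}.

\section{Conclusions}

Every fixed regular specification of the sizes of current-state estimates gives a verification problem that is in NL, NP-complete, or PSpace-complete, and an algorithm tells which. Unless P equals NP, a generalized detector therefore solves every such problem that is solvable in polynomial time. The latter statement also holds for colored estimates. For several colors, we have not determined which NP-hard specifications belong to NP and which are PSpace-complete. Notions based on delayed or initial-state estimates are outside the present framework.

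\end{document}
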